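# Whom Does Risk Aversion Hurt? Sharp Limits in an Optimization-Based Model of Biased Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Celis, Kumar, Mehrotra, and Vishnoi, an evaluation process minimizes an expected loss under an entropy constraint, and a risk-averseness parameter $\alpha\ge1$ penalizes overestimates. Raising $\alpha$ is meant to lower a group's scores. We determine how far this is true for four losses of their paper, on the line or a half-line, at a fixed entropy level and for every true density with finite expected loss. Under the squared loss, any increase in $\alpha$ lowers the mean and the scores of the top $1-1/e$ of the group. Under the linear and log-ratio losses the direction is reversed: compared with $\alpha=1$, every $\alpha>1$ *raises* the scores of the bottom $1-1/e$. Between two arbitrary levels of risk aversion, this fraction becomes $1/3$ for the linear loss and an explicit function of the entropy level for the log-ratio loss. We construct instances showing that all these constants are optimal, and that under the absolute loss no rank is guaranteed to be lowered. The results give exact thresholds on the selection rate at which reducing risk aversion is certain to help a group, or certain to harm it.

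## 1 Introduction

Scores assigned in hiring and admissions can differ across groups whose abilities do not. Models of this gap are used to predict which interventions will close it. Celis, Kumar, Mehrotra, and Vishnoi [2] derive the gap from an optimization problem. The density of scores minimizes an expected loss subject to a lower bound $\tau$ on its entropy, and overestimates are charged $\alpha\geq 1$ times the usual loss.

The intended meaning of $\alpha$ is that a group facing a larger value is scored lower, so an intervention that reduces $\alpha$ should help it. For general true densities, what is proved in [2, Theorems 9.1 and 9.2] is that the *loss* grows with $\alpha$. The downward movement of *scores* is computed for a point mass. Otherwise it is argued informally and checked numerically, through the mean, for Gaussian and Pareto inputs. Selection, however, depends on quantiles. We ask which members of a group are guaranteed to be scored lower when $\alpha$ increases.

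**Related work.** In the multiplicative model of Kleinberg and Raghavan [7], every disadvantaged individual is scored lower by assumption. That model underlies later work on rankings [3] and matchings [8]. In the implicit variance model [4], noise moves the two halves of a Gaussian population in opposite directions. Both are connected to the optimization-based model in [2], the former through Pareto inputs and the log-ratio loss. Without an entropy constraint, the squared loss leads to expectiles, which are monotone in the asymmetry parameter [9]. We know of no earlier bounds on how the quantiles of the constrained solution move.

Our proofs use classical ideas: the sign-change method of Karlin and Novikoff [6], convex transformations of random variables [10], and relative log-concavity [11, 12]. One of our two appearances of $1/e$ comes from the inequality of Barlow and Marshall [1], a form of Grünbaum's inequality; see [5] for entropic analogues. The other, for the squared loss, needs a different argument.

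**Our contributions.** The table lists the ranks whose scores move in a guaranteed direction when $\alpha$ increases and $\tau$ is fixed. Each guarantee holds for all true densities with finite expected loss, and none can be enlarged.

| Loss | From $\alpha=1$ to $\alpha>1$ | From any $\alpha_1\ge 1$ to any $\alpha_2>\alpha_1$ |
|---|---|---|
| Squared, on $\mathbb R$ | everyone is lowered | top $1-1/e$ is lowered |
| Linear, on $[0,\infty)$ | bottom $1-1/e$ is **raised** | bottom $1/3$ is **raised** |
| Log-ratio, on $[1,\infty)$ | bottom $1-1/e$ is **raised** | bottom $r(e^\tau)$ is **raised** |
| Absolute, on $\mathbb R$ | no rank is always lowered | no rank is always lowered |

The function $r$ is defined in (1). We also prove that under the squared loss the mean decreases in $\alpha$ for every input, which [2] observed for Gaussians. The corresponding observation for Pareto inputs does not extend to all exponents (Corollary 4.2). No theorem of [2] is contradicted. Rather, our results mark how far its monotonicity theorems can be strengthened.

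## 2 Model

Let the true utility $V$ have density $f_{\mathcal D}$ on $\Omega$. Given a loss $\ell$, put $\ell_\alpha(x,v)=\alpha\ell(x,v)$ for $x\ge v$ and $\ell_\alpha(x,v)=\ell(x,v)$ otherwise. The output of the evaluation process solves

$$\min_{f\text{ density on }\Omega}\ \int_\Omega \mathbb E[\ell_\alpha(x,V)]\,f(x)\,dx\qquad\text{subject to}\qquad -\int_\Omega f\ln f\ge\tau. \tag{OptProg}$$

We assume throughout that $\mathbb E|\ell(x,V)|<\infty$, and we consider the following losses.

- The **squared** loss $(x-v)^2$ and the **absolute** loss $|x-v|$, on $\Omega=\mathbb R$.
- The **one-sided** losses $\phi_\kappa(x)-\phi_\kappa(v)$ on $\Omega=[0,\infty)$, where $\phi_\kappa(x)=\kappa^{-1}\ln(1+\kappa x)$ for $\kappa>0$ and $\phi_0(x)=x$. The case $\kappa=0$ is the **linear** loss. The case $\kappa=1$ is the **log-ratio** loss $\ln(x/v)$ on $[1,\infty)$, translated by one.

In every instance that we use, the solution exists and is unique (Lemmas 5.1 and 8.1). We write $X_\alpha$ for a sample from it and $Q_\alpha$ for its quantile function. As in the simulations of [2], individuals keep their rank within their group, so the individual of rank $u\in(0,1)$ receives the score $Q_\alpha(u)$.

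Let $R$ be uniform on $(0,1)$. For $d\ge0$, define $r(d)\in(0,1)$ by

$$\mathbb E[\phi_d(R)\mid R>r(d)]=\frac{\mathbb E[\phi_d(R)^2]}{\mathbb E[\phi_d(R)]}. \tag{1}$$

There is exactly one solution. As the cutoff goes from 0 to 1, the left side increases from the mean of $\phi_d(R)$ to its maximum, and the right side lies strictly between them. Direct calculation gives $r(0)=1/3$. Also $r(d)\to0$ as $d\to\infty$, because $d\phi_d(R)=\ln(1+dR)$ has a diverging mean while $\ln(1+dR)-\ln d\to\ln R$ in $L^2$.

## 3 Theoretical results

**Theorem 3.1 (Squared loss).** *For every $f_{\mathcal D}$ with finite variance, every $\tau\in\mathbb R$, and all $1\le\alpha_1<\alpha_2$:*

*(a) $Q_{\alpha_2}(u)<Q_{\alpha_1}(u)$ for all $u\ge1/e$.*

*(b) If $\alpha_1=1$, this holds for all $u\in(0,1)$.*

*(c) $\mathbb EX_{\alpha_2}<\mathbb EX_{\alpha_1}$.*

**Theorem 3.2 (One-sided losses).** *For every $\kappa\ge0$, every $f_{\mathcal D}$ with $\mathbb E\phi_\kappa(V)<\infty$, every $\tau\in\mathbb R$, and all $1\le\alpha_1<\alpha_2$:*

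*(a) There is a crossing rank $u_\times<1$ such that $Q_{\alpha_2}>Q_{\alpha_1}$ on $(0,u_\times)$ and $Q_{\alpha_2}<Q_{\alpha_1}$ on $(u_\times,1)$.*

*(b) $u_\times>r(\kappa e^\tau)$.*

*(c) If $\alpha_1=1$, then $u_\times>1-1/e$.*

*(d) $\mathbb E\phi_\kappa(X_{\alpha_2})>\mathbb E\phi_\kappa(X_{\alpha_1})$.*

**Theorem 3.3 (Optimality of the constants).** *Fix $\tau\in\mathbb R$, a ratio $M>1$, and $u\in(0,1)$. In each case below there is a true density with bounded support having the stated property.*

*(a) Squared loss, $u<1/e$: for some $\alpha>1$, $Q_{M\alpha}>Q_\alpha$ on $(0,u]$.*

*(b) One-sided loss, $u>r(\kappa e^\tau)$: for some $\alpha>1$, $Q_{M\alpha}<Q_\alpha$ on $[u,1)$.*

*(c) One-sided loss, $u>1-1/e$: $Q_M<Q_1$ on $[u,1)$.*

*(d) Absolute loss, any $u$: for some $\alpha>1$, $Q_\alpha(u)>Q_1(u)$.*

The reversal in Theorem 3.2 has a simple source. For the linear loss,

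$$\ell_\alpha(x,v)/\alpha=(x-v)+(1-1/\alpha)(v-x)_+ .$$

Rescaling the objective does not change its minimizer. Hence raising $\alpha$ is the same as adding a penalty for *under*estimation. This pushes low scores up, and the entropy constraint is then met by shortening the upper tail.

The proofs have four steps.

1. We differentiate the solution in $\alpha$ at constant entropy. The change in a tail probability is governed by the residual from regressing the tail's indicator on the expected loss (Lemma 5.1).
2. If this regression has positive slope and nonnegative intercept, convexity determines the sign of the change (Lemma 5.3). This condition is a moment inequality for a single random variable.
3. We prove the moment inequality for one-sided losses in Section 6 and for the squared loss in Section 7.
4. When the intercept is negative, placing a little true mass near the edge of the support reverses the sign. This gives the extremal instances in Section 8.

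## 4 Specific examples

**Selection.** Consider a continuum of candidates in two groups of fixed sizes, from which a fixed top fraction is selected by score. One group has scores $X_\alpha$. The other has a fixed score density that is positive on $\Omega$. Let $\pi(\alpha)\in(0,1)$ be the selection rate of the first group.

**Corollary 4.1.** *Fix $\tau$ and $\alpha>1$, and let $1\le\alpha'<\alpha$.*

*(a) Under the squared loss, $\pi(\alpha)\le1-1/e$ implies $\pi(\alpha')>\pi(\alpha)$.*

*(b) Under a one-sided loss, $\pi(\alpha)\ge1/e$ implies $\pi(1)<\pi(\alpha)$, and $\pi(\alpha)\ge1-r(\kappa e^\tau)$ implies $\pi(\alpha')<\pi(\alpha)$.*

*None of the three thresholds can be improved.*

*Proof.* Let $u=1-\pi(\alpha)$, so the cutoff is $Q_\alpha(u)$. If $Q_{\alpha'}(u)>Q_\alpha(u)$, the old cutoff admits too many candidates at $\alpha'$. The cutoff then rises, the second group loses places, and the first gains them. The opposite case is symmetric. Now apply Theorems 3.1 and 3.2. For optimality, use Theorem 3.3 and choose the selected fraction so that the cutoff falls at rank $u$. ∎

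**Pareto utilities.** With a Pareto input, the log-ratio loss, and $\tau$ equal to the entropy of the input, $X_1$ has the law of $V$. This is the setting in which [2] compares risk aversion with multiplicative bias.

**Corollary 4.2.** *In this setting, let $f_{\mathcal D}(v)=\beta v^{-\beta-1}$ on $[1,\infty)$ with $\beta>1$, and let $\alpha>1$. Then the median and the geometric mean of $X_\alpha$ exceed those of $V$. If $\beta$ is large enough, depending on $\alpha$, then also $\mathbb EX_\alpha>\mathbb EV$.*

The first claim follows from Theorem 3.2(c,d). The second is proved in Section 8.3.

Giving the group a larger $\tau$ as well does not undo the reversal. Under a one-sided loss, raising $\tau$ multiplies the density by an increasing function (Section 5.1), and so raises every quantile. Thus no combination of a larger $\alpha$ and a larger $\tau$ lowers the median below its risk-neutral value, whereas multiplicative bias lowers every score.

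## 5 Effect of changing the risk-averseness parameter

### 5.1 A common form for the solution

For a one-sided loss, put $Y=\phi_\kappa(X)$ and $Z=\phi_\kappa(V)$. For the squared loss, put $Y=-X$, $Z=-V$, and $\kappa=0$. In the coordinate $y$, Lebesgue measure becomes $d\nu=e^{\kappa y}dy$, and entropies are taken relative to $\nu$. Up to an increasing affine map, which does not affect the solution, the expected loss at $y$ is the *energy* $I=B+sA$, where:

| | $B(y)$ | $A(y)$ | $s$ |
|---|---|---|---|
| One-sided | $y$ | $\mathbb E(Z-y)_+$ | $1-1/\alpha$ |
| Squared | $\mathbb E(y-Z)_+^2$ | $\mathbb E(Z-y)_+^2$ | $\alpha$ |

In both cases $A$ is convex, nonincreasing, nonconstant, and tends to 0 as $y\to\infty$. The energy $I$ is convex, tends to infinity as $y\to\infty$, and has a unique minimizer $y_0$. We write $T=I-I(y_0)$.

For any energy $I$ that is bounded below, the *Gibbs law* with parameter $\theta>0$ has $\nu$-density $e^{-\theta I}/N(\theta)$. Its entropy is $H(\theta)=\ln N(\theta)+\theta\,\mathbb EI$, and $H'(\theta)=-\theta\operatorname{Var}I$. Nonnegativity of relative entropy gives, for any law $P$,

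$$\operatorname{Ent}(P)\le\ln N(\theta)+\theta\,\mathbb E_PI, \tag{2}$$

with equality only for the Gibbs law. So a Gibbs law of entropy $\tau$ is the unique solution of (OptProg). This is the form found in [2].

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{1,I\}$ in $L^2$ of the solution.

**Lemma 5.1 (Derivative at constant entropy).** *For the squared and one-sided losses there is a unique $\theta=\theta(s)>\kappa$ with $H(\theta)=\tau$. It is smooth in $s$, and for any $g$ of at most linear growth,*

$$\theta'=-\theta\,\frac{\operatorname{Cov}(A,I)}{\operatorname{Var}I},\qquad \frac{d}{ds}\mathbb Eg(Y)=-\theta\,\mathbb E[(g-\Pi g)A]. \tag{3}$$

*Proof.* Normalize $\min I=0$. The function $N(\theta)$ is finite exactly for $\theta>\kappa$, and it diverges as $\theta\downarrow\kappa$. Hence $H\ge\ln N\to\infty$ at that end. As $\theta\to\infty$ we have $\mathbb EI\to0$, so (2) gives $\limsup H\le\ln N(\tilde\theta)$ for every $\tilde\theta>\kappa$. The right side tends to $-\infty$ with $\tilde\theta\to\infty$. Since $H'<0$, the value $\theta(s)$ exists and is unique, and it is smooth by the implicit function theorem.

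The derivative of the log-density in $s$ is $-\theta'(I-\mathbb EI)-\theta(A-\mathbb EA)$. The derivative of the entropy is the covariance of this function with $\theta I$, and it must vanish. This gives $\theta'$ and shows that the derivative of the log-density is $-\theta(A-\Pi A)$. Finally, $\Pi$ is self-adjoint. Differentiation under the integral is valid because we are in the interior of the parameter space of an exponential family. ∎

The calculation of (3) applies equally when $y$ is restricted to a bounded interval. Write $p_s$ for the Lebesgue density of $Y$ and $q_s$ for its quantile function. Then $\partial_sq_s(u)$ has the sign of $\partial_s\Pr(Y>t)$ at $t=q_s(u)$.

### 5.2 Three sign rules

**Lemma 5.2.** *Let $\rho$ be orthogonal to $1$ and $I$. Suppose it is positive on $(t,t')$ and negative almost everywhere outside, where $I(t)<I(t')$. Then $\mathbb E[\rho A]<0$.*

*Proof.* Put $\eta=(A(t)-A(t'))/(I(t')-I(t))\ge0$, and choose $\zeta$ so that $G=A+\eta I-\zeta$ vanishes at $t$ and $t'$. Since $G$ is convex, $\rho G\le0$ almost everywhere. The function $G$ is not identically zero: it is unbounded if $\eta>0$ and nonconstant if $\eta=0$. Hence $\mathbb E[\rho A]=\mathbb E[\rho G]<0$. ∎

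**Lemma 5.3 (Tail criterion).** *Let $t>y_0$ and $b=\mathbb E[T\mid Y>t]$. If*

$$\mathbb ET<b\le\mathbb E[T^2]/\mathbb ET,$$

*then $\partial_s\Pr(Y>t)>0$.*

*Proof.* We have $\Pi\mathbf 1_{Y>t}=c+\lambda T$, where

$$\lambda=\Pr(Y>t)\,\frac{b-\mathbb ET}{\operatorname{Var}T},\qquad c=\Pr(Y>t)\,\frac{\mathbb E[T^2]-b\,\mathbb ET}{\operatorname{Var}T}. \tag{4}$$

Thus $\lambda>0$ and $c\ge0$. The residual $\rho=\mathbf 1_{Y>t}-c-\lambda T$ is negative for $y\le t$, except possibly at $y_0$. On $(t,\infty)$ it decreases strictly to $-\infty$. As $\mathbb E\rho=0$, it is positive on an interval $(t,t')$ and negative beyond. Apply Lemma 5.2 and (3). ∎

**Lemma 5.4 (Single crossing).** *Suppose $\chi=\ln(p_{s_2}/p_{s_1})$ is nonconstant. If $\chi$ is nondecreasing, then $q_{s_2}>q_{s_1}$ on $(0,1)$. If $\chi$ is concave, there is $u_\times\in[0,1]$ with $q_{s_2}>q_{s_1}$ on $(0,u_\times)$ and $q_{s_2}<q_{s_1}$ on $(u_\times,1)$. If in addition $\chi(y)\to-\infty$ as $y\to\infty$, then $u_\times<1$.*

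*Proof.* The difference of distribution functions $F_{s_2}-F_{s_1}$ vanishes at both ends of the domain, and its derivative has the sign of $\chi$. In the first case it falls and then rises, so it is negative. In the second case it strictly falls, rises, and falls again, where either falling phase may be absent. So it is first negative and then positive. It is positive near $\infty$ if the last falling phase is present. ∎

## 6 One-sided losses

Here $I'(y)=1-s\Pr(Z>y)>0$, so $y_0=0$ and $T$ is increasing. We first show that the moment inequality of Lemma 5.3 survives convex transformations.

**Lemma 6.1 (Transfer).** *Let $S$ have a positive density on $(0,\bar x)$, where $\bar x\le\infty$, and a finite second moment. Suppose $\mathbb E[S\mid S>t]=\mathbb E[S^2]/\mathbb ES$. Let $\psi$ be convex and strictly increasing on $[0,\bar x)$, with $\psi(0)=0$ and $\mathbb E\psi(S)^2<\infty$. Then*

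$$\mathbb E[\psi(S)\mid S>t]\le\frac{\mathbb E[S\psi(S)]}{\mathbb ES}\le\frac{\mathbb E[\psi(S)^2]}{\mathbb E\psi(S)}.$$

*Proof.* Let $g(x)=x/\mathbb ES-\mathbf 1_{x>t}/\Pr(S>t)$. Then $\mathbb Eg(S)=\mathbb E[Sg(S)]=0$. The function $g$ is positive on $(0,t]$ and increasing on $(t,\bar x)$. It must be negative somewhere. It cannot be negative on all of $(t,\bar x)$, since then $\mathbb E[(S-t)g(S)]<0$. So it is negative exactly on some $(t,t')$ with $t'<\bar x$.

Let $l$ be the affine function agreeing with $\psi$ at $t$ and $t'$. Then $g\cdot(\psi-l)\ge0$, so $\mathbb E[g(S)\psi(S)]\ge0$. This is the first inequality. The second says that the nondecreasing functions $\psi(x)$ and $\psi(x)/x$ have nonnegative covariance under the law of $S$ reweighted by $x/\mathbb ES$. ∎

**Proof of Theorem 3.2.** *Part (a).* We have $\operatorname{Cov}(A,I)<0$, so $\theta$ is strictly increasing in $s$ by (3). Therefore

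$$\ln(p_{s_2}/p_{s_1})=-(\theta_2-\theta_1)y-(\theta_2s_2-\theta_1s_1)A(y)+\text{const}$$

is concave and tends to $-\infty$. Apply Lemma 5.4.

*Part (b).* Fix $s$, and let $p$ and $F$ be the density and distribution function of $Y$. Put $D=e^\tau$. We claim that $y\mapsto\phi_\kappa(DF(y))$ is concave.

Its derivative is $Dp/(1+\kappa DF)$. The function $k=p'/p=\kappa-\theta I'$ is nonincreasing and at most $\kappa$. The density of $X$ is largest at 0, where it equals $p(0)$, and its entropy is $\tau$. Hence $Dp(0)\ge1$. Since

$$p(y)=p(0)+\int_0^ykp\ \ge\ p(0)+k(y)F(y),$$

we obtain

$$\kappa Dp\ \ge\ \kappa+\kappa DkF\ \ge\ k(1+\kappa DF).$$

This says that $p/(1+\kappa DF)$ is nonincreasing, and proves the claim.

Now $R=F(Y)$ is uniform. Let $S=\phi_\kappa(DR)=D\phi_{\kappa D}(R)$. By the claim, $Y$ is a convex increasing function of $S$ vanishing at 0, and hence so is $T$. By (1) and Lemma 6.1, the hypothesis of Lemma 5.3 holds at $t=q_s(r(\kappa D))$. This is true for every $s$, so $q_s(r(\kappa D))$ is strictly increasing in $s$. Part (a) gives $u_\times>r(\kappa D)$.

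*Part (d).* Let $s>0$ and $\rho=Y-\Pi Y=Y-c-\lambda I$. Since $I$ is increasing, $\lambda>0$, so $\rho$ is concave. It is not identically zero because $I$ is not affine. It cannot change sign only once, at a point $t$, because then $\mathbb E[\rho\,(I-I(t))]\ne0$. So it is positive on an interval with both endpoints in $(0,\infty)$ and negative outside. Lemma 5.2 and (3) give $\partial_s\mathbb EY>0$.

*Part (c).* At $s=0$ the variable $Y$ is exponential, with some mean $m_0$. Its quantile at rank $1-1/e$ is $m_0$. For $s>0$ the mean $m$ exceeds $m_0$, by part (d).

We now use the argument of [1]. The density $p_s$ is log-concave, so $\Gamma(y)=-\ln\Pr(Y>y)$ is convex. As $\Gamma(Y)$ is standard exponential, Jensen's inequality gives $\Gamma(m)\le1$. Hence $\Pr(Y>m_0)>\Pr(Y>m)\ge1/e$, that is, $q_s(1-1/e)>m_0$. Part (a) completes the proof. ∎

## 7 Squared loss

Here

$$I''(y)=2+2(s-1)\Pr(Z>y)$$

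is continuous, nonincreasing, and at least 2. The new difficulty is that $T$ has two branches. For $h>0$, let $y_-(h)<y_0<y_+(h)$ be the solutions of $T(y)=h$, and put $w_\pm(h)=1/|I'(y_\pm(h))|$. The two branches contribute densities proportional to $e^{-\theta h}w_\pm(h)$ to the law of $T$, with the same constant. In particular,

$$\omega(h):=\Pr(Y>y_0\mid T=h)=\frac{w_+(h)}{w_+(h)+w_-(h)}.$$

**Lemma 7.1 (The two branches).**

*(i) $\omega\ge1/2$, and $\omega$ is nondecreasing.*

*(ii) Conditionally on $Y>y_0$, $T$ has the law of $\psi(\xi)$, where $\xi$ is standard exponential and $\psi$ is convex and strictly increasing with $\psi(0)=0$.*

*(iii) $\operatorname{Cov}(g(Y),T)\ge0$ for every convex nondecreasing $g$ of polynomial growth.*

*Proof.* The functions $w_\pm^{-2}$ vanish at $h=0$ and have derivatives $2I''(y_\pm(h))$. Thus $w_+^{-2}$ is concave, $w_-^{-2}$ is convex, and $w_+^{-2}\le w_-^{-2}$. Consequently $w_+^{-2}/h$ is nonincreasing and $w_-^{-2}/h$ is nondecreasing. So $w_+/w_-$ is at least 1 and nondecreasing, which proves (i).

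A positive concave function is log-concave, so $j(h)=e^{-\theta h}w_+(h)$ is log-convex. The reciprocal of its hazard rate is $\int_0^\infty j(h+a)/j(h)\,da$, which is therefore nondecreasing. The cumulative hazard is then concave, and its inverse is the required $\psi$. This proves (ii).

For (iii), take $h<h'$ and abbreviate $y_\pm=y_\pm(h)$ and $y_\pm'=y_\pm(h')$. The increment of $\mathbb E[g(Y)\mid T]$ from $h$ to $h'$ is

$$\omega(h)\,[g(y_+')-g(y_+)]-(1-\omega(h))\,[g(y_-)-g(y_-')]+(\omega(h')-\omega(h))\,[g(y_+')-g(y_-')].$$

Since $w_+\ge w_-$, we have $y_+'-y_+\ge y_--y_-'$. By convexity and monotonicity of $g$, the first bracket is at least the second, and all three are nonnegative. By (i), the increment is nonnegative. So $\mathbb E[g(Y)\mid T]$ is nondecreasing in $T$, which proves (iii). ∎

The next lemma is the key estimate. It bounds the tail mean of $T$ by the variance of the right branch alone.

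**Lemma 7.2.** *If $\Pr(Y>t)=1/e$, then $t>y_0$, and $b=\mathbb E[T\mid Y>t]$ satisfies $\mathbb ET<b\le\mathbb E[T^2]/\mathbb ET$.*

*Proof.* Write $\Pr(Y>y_0)=e^{-z}$. By Lemma 7.1(i), $0<z\le\ln2$, so $t>y_0$. The function $\Pr(Y>t\mid T=h)=\omega(h)\mathbf 1_{h>T(t)}$ is nondecreasing and nonconstant. Hence $b>\mathbb ET$.

Given $Y>y_0$, the event $Y>t$ has probability $e^{-(1-z)}$. By Lemma 7.1(ii) and memorylessness,

$$b=\mathbb E\psi(1-z+\xi).$$

Put $\mu=\mathbb E\psi(\xi)$ and $C=\operatorname{Cov}(\psi(\xi),\xi)$. We use two bounds.

- Lemma 6.1, with $S=\xi$ and cutoff 1, gives $\mathbb E\psi(1+\xi)\le\mathbb E[\xi\psi(\xi)]=\mu+C$.
- We have $C-\mu=\mathbb E[\xi(\xi-2)\cdot\psi(\xi)/\xi]\ge0$. Indeed, $\psi(x)/x$ is nondecreasing, and $\xi(\xi-2)$ has mean zero and changes sign once, from negative to positive.

Since $a\mapsto\mathbb E\psi(a+\xi)$ is convex, these bounds and the Cauchy–Schwarz inequality give

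$$b\le\mu+(1-z)C\le(2-z)C\le(2-z)\sqrt{\operatorname{Var}\psi(\xi)}.$$

By the law of total variance and $e^{-z/2}\ge1-z/2$,

$$\operatorname{Var}T\ \ge\ e^{-z}\operatorname{Var}\psi(\xi)\ \ge\ \frac{e^{-z}\,b^2}{(2-z)^2}\ \ge\ \frac{b^2}{4}.$$

Therefore $\mathbb E[T^2]-b\,\mathbb ET=\operatorname{Var}T+(\mathbb ET-b/2)^2-b^2/4\ge0$. ∎

**Proof of Theorem 3.1.** *Part (a).* By (3) and Lemma 7.1(iii),

$$(s\theta)'=\theta\,\frac{\operatorname{Cov}(B,I)}{\operatorname{Var}I}\ge0.$$

It follows that

$$\ln(p_{s_2}/p_{s_1})=-(s_2\theta_2-s_1\theta_1)A-(\theta_2-\theta_1)B+\text{const} \tag{5}$$

is concave if $\theta_2\ge\theta_1$ and nondecreasing if $\theta_2\le\theta_1$. It is nonconstant because $1,A,B$ are linearly independent. By Lemmas 7.2 and 5.3, $q_s(1-1/e)$ is strictly increasing in $s$. Lemma 5.4 then gives $q_{s_2}(u)>q_{s_1}(u)$ for all $u\le1-1/e$. Finally, $Q_\alpha(u)=-q_\alpha(1-u)$.

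*Part (b).* At $s_1=1$ the solution is Gaussian with variance $1/(2\theta_1)$. At $s_2$, integration by parts and $I''\ge2$ give

$$1=\theta_2\operatorname{Cov}(Y,I'(Y))\ge2\theta_2\operatorname{Var}Y.$$

The two solutions have the same entropy, and the Gaussian maximizes entropy at a given variance. Hence $1/(2\theta_1)\le\operatorname{Var}Y\le1/(2\theta_2)$. So (5) is nondecreasing, and Lemma 5.4 applies.

*Part (c).* Let $\rho=Y-\Pi Y=Y-c-\lambda I$. Lemma 7.1(iii) gives $\lambda\ge0$. If $\lambda=0$, then $\mathbb E[\rho A]=\operatorname{Cov}(Y,A)<0$. Otherwise $\rho$ is concave, has mean zero, and tends to $-\infty$ at both ends. It is positive exactly on some $(t,t')$, and $\lambda(I(t')-I(t))=t'-t>0$. Lemma 5.2 again gives $\mathbb E[\rho A]<0$. By (3), $\mathbb EY=-\mathbb EX_\alpha$ is strictly increasing in $\alpha$. ∎

## 8 Extremal instances

### 8.1 Limits and perturbations

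**Lemma 8.1 (Stability).** *Let $I_n\to I$ almost everywhere, where $I$ may take the value $+\infty$, and let $\tau_n\to\tau$. Suppose $I$ has a Gibbs law of entropy $\tau$, with parameter $\theta$ and $\operatorname{Var}I>0$. Suppose that $I_n\ge G$ for large $n$, where $G$ is bounded below and $\int e^{-\theta_0G}d\nu<\infty$ for some $\theta_0\in(0,\theta)$.*

*Then for large $n$, $I_n$ has a Gibbs law of entropy $\tau_n$. These laws converge to that of $I$ in total variation. The first two moments of $I_n$ under them converge, as does $\mathbb E[I_n\mathbf 1_{Y>t_n}]$ whenever $t_n$ converges.*

*Proof.* For $\tilde\theta$ near $\theta$ and $j\le2$, the function $|I_n|^je^{-\tilde\theta I_n}$ is at most a constant times $e^{-\theta_0G}$. By dominated convergence, $H_n(\theta\pm\varepsilon)\to H(\theta\pm\varepsilon)$ for small $\varepsilon$. Since $H$ is strictly decreasing, there are $\theta_n\to\theta$ with $H_n(\theta_n)=\tau_n$. Dominated convergence gives the remaining claims. ∎

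All our limit laws have positive densities on intervals, so the quantiles converge too.

Let $L\in(0,\infty]$ satisfy $\nu([0,L])>e^\tau$. Let $Y^L$ follow the Gibbs law of entropy $\tau$ for the energy $y$ on $[0,L]$. It exists as in Lemma 5.1, since for finite $L$ the entropy tends to $\ln\nu([0,L])$ as $\theta\downarrow0$. Call $L$ *good for $u$* if, at the $u$-quantile $t$ of $Y^L$,

$$\mathbb E[Y^L\mid Y^L>t]>\mathbb E[(Y^L)^2]/\mathbb EY^L .$$

We need two facts.

- **$L=\infty$ is good for every $u>1-1/e$.** Here $Y^L$ is exponential with some mean $m$, and the condition reads $t+m>2m$.
- **Some finite $L$ is good for any given $u>r(\kappa e^\tau)$.** The relative entropy of $Y^L$ from normalized $\nu$ on $[0,L]$ is $\ln\nu([0,L])-\tau$. It tends to 0 as $L\downarrow\phi_\kappa(e^\tau)$. By Pinsker's inequality, the bounded variables $Y^L$ converge in total variation to $\phi_\kappa(e^\tau R)$. This limit satisfies the strict inequality by (1).

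Let $Z_\delta$ be uniform on $[0,\delta]$, with $\delta<\min(1,L)$. Let $A_\delta(y)$ denote either $\mathbb E(Z_\delta-y)_+$ or $\mathbb E(Z_\delta-y)_+^2$. On $[0,\infty)$ it takes values in $[0,\delta]$, and it is positive exactly on $[0,\delta)$.

**Lemma 8.2 (Perturbation at the edge).** *Let $L$ be good for $u$, and fix $0\le s_1<s_2$. For all small $\delta$, the Gibbs law of entropy $\tau$ for the energy $y+sA_\delta(y)$ on $[0,L]$ has a strictly smaller $u$-quantile at $s_2$ than at $s_1$.*

*Proof.* Apply Lemma 8.1 with $G(y)=y$ along arbitrary sequences $\delta_n\to0$ and $s_n\in[s_1,s_2]$. It shows that the Gibbs laws exist for small $\delta$. It also shows that their $u$-quantiles $t$, and the coefficients of $\Pi\mathbf 1_{Y>t}=c+\lambda I$, converge to those of $Y^L$ uniformly in $s$. By (4) and the choice of $L$, the limit of $c$ is negative.

On $[0,\delta]$ we have $0\le I\le(1+s_2)\delta$. So for small $\delta$ the residual there equals $-c-\lambda I$ and is positive. Thus $\mathbb E[(\mathbf 1_{Y>t}-\Pi\mathbf 1_{Y>t})A_\delta]>0$. By (3), the $u$-quantile strictly decreases throughout $[s_1,s_2]$. ∎

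### 8.2 Proof of Theorem 3.3

In each case we realize the energies of Lemma 8.2, exactly or in the limit. We fix $L$, then $\delta$, and finally take $n$ large. In parts (a)–(c) it suffices to prove the inequality at rank $u$, since Lemma 5.4 extends it to the stated interval.

**Part (c).** Take $Z=Z_\delta$. The energies for $\alpha=1$ and $\alpha=M$ are $y$ and $y+(1-1/M)A_\delta$. Apply Lemma 8.2 with $L=\infty$.

**Part (b).** Choose a finite $L$ that is good for $u$. Let $Z$ be $Z_\delta$ with probability $1/n$, and uniform on $[L,L+1]$ otherwise. Take $\alpha=\sigma n$ with $\sigma\in\{1,M\}$. Up to an additive constant, the expected loss is

$$I_n(y)=y+(\sigma n-1)\,\mathbb E(y-Z)_+ .$$

This tends to $+\infty$ for $y>L$. On $[0,L]$ it tends to

$$(1+\sigma)\Big(y+\frac{\sigma}{1+\sigma}A_\delta(y)\Big)-\frac{\sigma\delta}{2}.$$

For any fixed $K$ we eventually have $I_n\ge K(y-L-1)_+$, so Lemma 8.1 applies. Now use Lemma 8.2 with $s_1=1/2$ and $s_2=M/(1+M)$.

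**Part (a).** Let $Z=-V$ be $Z_\delta$ with probability $n^{-2}$, and uniform on $[-2n,0]$ otherwise. Its mean $m_n$ satisfies $m_n/n\to-1$. Take $\alpha=\sigma n^3$ with $\sigma\in\{1,M\}$. The expected loss is $\mathbb E(y-Z)^2+(\alpha-1)A(y)$, which is an increasing affine function of

$$I_n(y)=y+\frac{y^2}{2|m_n|}+\frac{\sigma n^3-1}{2|m_n|}A(y).$$

For $y\ge0$ we have $A=n^{-2}A_\delta$, with the squared version of $A_\delta$. Hence $I_n\to y+(\sigma/2)A_\delta$ there. For $y<0$,

$$A(y)\ge\frac{y^2}{4}\Pr(Z\ge y/2)\ge\frac{y^2\min(1,|y|)}{32n}.$$

So $I_n\to+\infty$ on $y<0$, and eventually $I_n\ge|y|-2$ on all of $\mathbb R$. Apply Lemma 8.1, and then Lemma 8.2 with $L=\infty$ at rank $1-u>1-1/e$. The $(1-u)$-quantile of $Y=-X$ is smaller at $\sigma=M$, which means that the $u$-quantile of $X$ is larger.

**Part (d).** Take $\kappa=0$ and work in the coordinate $x$. Fix a rank $u'>1/3$ and a finite $L$ that is good for it. Let $V$ be uniform on $[-1,0]$ with probability $1/2$, equal to $Z_\delta$ with probability $1/n$, and uniform on $[L,L+1]$ otherwise.

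Take $\alpha=1+\sigma/n$ with $\sigma\in\{-2,0,4\}$, temporarily allowing $\alpha<1$. Let $I_n$ be $n$ times the expected loss, normalized by $I_n(0)=0$. Then

$$I_n'(x)=n\big[(2+\sigma/n)\Pr(V\le x)-1\big].$$

This tends to $-\infty$ for $x<0$ and to $+\infty$ for $x>L$. On $[0,L]$ it converges uniformly to $2+\sigma/2-2\Pr(Z_\delta>x)$. It equals $-n$ for $x<-1$ and $n+\sigma$ for $x>L+1$, so eventually $I_n\ge|x|-K$ for a constant $K$.

By Lemma 8.1, the solutions exist for large $n$ and converge to the Gibbs laws on $[0,L]$ for the energies

$$x+\frac{4}{4+\sigma}A_\delta(x).$$

The three coefficients are $2$, $1$, and $1/2$. Lemma 8.2 gives, for large $n$,

$$Q_{1-2/n}(u')<Q_1(u')<Q_{1+4/n}(u').$$

If $u>1/3$, take $u'=u$ and use the second inequality. Otherwise take $u'=1-u$. For the absolute loss, $\ell_{1/\alpha}(-x,-v)=\ell_\alpha(x,v)/\alpha$. The first inequality therefore gives the claim for the true utility $-V$ and $\alpha=(1-2/n)^{-1}$. ∎

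**Remark.** The reversal in Theorem 3.2 need not be small. For the linear loss, take $V$ uniform on $[L,L+1]$, let $\alpha\to\infty$, and then let $L\downarrow e^\tau$. By Section 8.1, $X_\alpha$ tends to the uniform law on $[0,e^\tau]$, while $X_1$ is exponential with mean $e^{\tau-1}$. Risk aversion then multiplies the median by a factor tending to $e/(2\ln2)\approx1.96$.

### 8.3 Completing the proof of Corollary 4.2

Rescale scores by $x\mapsto\beta(x-1)$ and put $\kappa=1/\beta$. The instance becomes one for the loss defined by $\phi_\kappa$, in which $Z$ is standard exponential and $\tau=1+\kappa$. As a function of the rescaled score, the energy is $\phi_\kappa(x)+se^{-\phi_\kappa(x)}$.

As $\beta\to\infty$ this tends to $x+se^{-x}$. For $\kappa\le\kappa_0$ it is at least $\phi_{\kappa_0}$, so Lemma 8.1 applies with Lebesgue measure and a small $\kappa_0>0$. The limit law is the solution for the linear loss with a standard exponential input and $\tau=1$. By Theorem 3.2(d), its mean exceeds 1.

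By Fatou's lemma, the rescaled mean of $X_\alpha$ has limit inferior greater than 1. The rescaled mean of $V$ is $\beta/(\beta-1)$, which tends to 1. ∎

## 9 Conclusion, limitations, and future work

In the model of [2], the effect of risk aversion depends on the loss. Under the squared loss it lowers most scores, whatever the true density. Under the linear and log-ratio losses it raises most scores relative to the risk-neutral output and lowers only an upper tail. Reducing $\alpha$ under these losses benefits that tail, so the value of the intervention depends on how selective the downstream task is. Very selective settings, such as the admissions case study of [2], lie outside the range in which we prove that the intervention backfires.

Our guarantees concern the direction of the change and give no lower bound on its size. They assume continuous, unbounded domains and $\alpha\ge1$. The extremal instances are worst cases: some use very large $\alpha$, and none ties $\tau$ to the entropy of the true density. It would be useful to find the sharp constants for the discrete score ranges used in practice, and for the input families that best fit data.

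## References

[1] R. E. Barlow and A. W. Marshall. Bounds for distributions with monotone hazard rate, I. *Annals of Mathematical Statistics* 35, 1964.

[2] L. E. Celis, A. Kumar, A. Mehrotra, and N. K. Vishnoi. Bias in evaluation processes: An optimization-based model. NeurIPS 2023. arXiv:2310.17489.

[3] L. E. Celis, A. Mehrotra, and N. K. Vishnoi. Interventions for ranking in the presence of implicit bias. FAT* 2020.

[4] V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit variance. EC 2020.

[5] M. Fradelizi, L. Gavalakis, and M. Rapaport. Entropic analogues of Grünbaum's inequality. arXiv:2607.23269, 2026.

[6] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1963.

[7] J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. ITCS 2018.

[8] A. Kumar and N. K. Vishnoi. Matchings under biased and correlated evaluations. arXiv:2510.23628, 2025.

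[9] W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica* 55, 1987.

[10] W. R. van Zwet. *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam, 1964.

[11] W. Whitt. Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22, 1985.

[12] Y. Yu. Relative log-concavity and a pair of triangle inequalities. *Bernoulli* 16, 2010.
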